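# A Short Proof of the Concentration of Entropic Optimal Transport Plans under a Latent Manifold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport (EOT) supplies affinities between two datasets that can be used to align and embed them. Landa, Kluger, and Ma showed that when both datasets are distorted, noisy observations of one latent manifold, every entry of the EOT plan concentrates around a population kernel. We give a short, self-contained proof of their theorem, in the same model and with the same rate. The core is one chain of inequalities comparing two nearly doubly stochastic matrices that differ by a diagonal scaling. It uses no a priori bounds on the scaling factors, no contraction theorem, and no linearization. We also correct a quantifier in the original statement. With noise, one sample-size threshold cannot serve all confidence levels, and the range of confidence levels that we obtain is optimal up to a constant.

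## 1 Introduction

Datasets collected under different conditions often describe the same low-dimensional structure while differing in location, scale, and noise. The EOT eigenmaps of Landa, Kluger, and Ma [8] recover this structure from the singular vectors of the EOT plan $W\in\mathbb R^{m\times n}$ between two such datasets. Their main theorem [8, Theorem 4] states that $\sqrt{mn}\,W$ is entrywise close to a doubly stochastic Gaussian kernel evaluated at the latent samples, after a linear change of coordinates.

The difficulty is that $W$ is defined implicitly, through scaling factors that depend on all the data. The proof in [8] controls these factors by a lengthy stability analysis. Here we show that a few lines suffice.

### 1.1 Our approach and contributions

Let $Q=\sqrt{mn}\,W$, and let $G$ be the population kernel evaluated at the samples. Expanding the squared distances gives
$$Q_{i,j}\,e^{-2\zeta_{i,j}/\varepsilon}=u_iG_{i,j}v_j,$$
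where $\varepsilon$ is the regularization parameter, $\zeta_{i,j}$ collects three inner products involving the noise, and $u_i,v_j>0$ are unknown. We keep the noise on the left. The left side is nearly doubly stochastic because $\zeta$ is small, and $G$ is nearly doubly stochastic by Hoeffding's inequality. No bounds on the noisy kernel are then needed.

It remains to show that $u_iv_j\approx1$. Normalize $\max_jv_j=1$. The row equations show that no $u_i$ is much below $1$. The column at which $v_j=1$ then shows that the excess of $u$ over this lower bound is small on average. The excess is nonnegative and the columns of $G$ are comparable, so it is small on average in every column. This forces $v_j\approx1$ for all $j$, and hence $u_i\approx1$ for all $i$.

Lemma 3 makes this argument precise for errors of any size. Together with Hoeffding's inequality and a Chernoff bound, it proves the concentration result (Theorem 1). Proposition 2, which is not needed for that proof, shows that our restriction on the confidence level cannot be removed.

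### 1.2 Related work

**The original proof.** The closest works are [8] and Landa's analysis of random matrix scaling [7]. From them we take the overall plan: absorb terms that depend on one index into the scaling factors, apply Hoeffding's inequality to the marginals, and conclude by stability. Examining an extremal scaling factor goes back to Sinkhorn's uniqueness proof [12], which is made quantitative in [7, Lemma 9] and [8, Lemma 8]. That argument bounds the scaling factors a priori, treats four extremal indices, estimates the oscillation of both scaling vectors, and then renormalizes them. Lemma 3 replaces these steps by a comparison with one column. Applying comparability to a nonnegative excess is the familiar device behind Harnack and Doeblin oscillation estimates.

**Other approaches to stability.** We know of no other published proof of the theorem, but stability of matrix scaling is known by several routes. Franklin and Lorenz [5] work in Hilbert's projective metric and rely on Birkhoff's contraction theorem [1]. Carlier and Laborde [3] invert the linearized Schrödinger system. Rigollet and Stromme [11] combine bounds on the potentials with strong concavity of the dual problem to obtain $L^2$ estimates. Duan, Lyu, and Powell [4, Theorem 2.5] use a fixed-point argument around the linearization, which allows zero entries but requires small marginal errors. Our proof needs none of these tools. The contribution of Lemma 3 is its short derivation, as the stability phenomenon itself is well established.

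## 2 Analysis under a latent manifold model

### 2.1 Model and assumptions

We work in the setting of [8]. Let $m\le n$, and let $\bar x_1,\dots,\bar x_m,\bar y_1,\dots,\bar y_n$ be i.i.d. samples from a probability measure on a compact $d$-dimensional manifold $\mathcal M\subset\mathbb R^r$. The observations in $\mathbb R^p$ are
$$x_i=\nu_1+\mathcal U\mathcal A_1\bar x_i+\mathcal V_1z_i^{(1)}+\eta_i^{(1)},\qquad y_j=\nu_2+\mathcal U\mathcal A_2\bar y_j+\mathcal V_2z_j^{(2)}+\eta_j^{(2)}.\tag{1}$$
The translations $\nu_1,\nu_2$ and the nuisance variables $z_i^{(1)},z_j^{(2)}$ are arbitrary. The matrices $\mathcal A_1,\mathcal A_2$ are symmetric positive definite and commute, and the block matrix $[\,\mathcal U\ \mathcal V_1\ \mathcal V_2\,]$ has orthonormal columns.

The noise vectors are centered and sub-Gaussian, and $\eta_i^{(1)}$ is independent of $\eta_j^{(2)}$ for each pair $i,j$. Each noise vector is understood to be independent of the latent and nuisance variables of the other dataset, as it is in the proof of [8, Lemma 10]. Within a dataset, the noise may be arbitrarily dependent. We write $E$ for the supremum of $\|\langle\eta,w\rangle\|_{\Psi_2}$ over all noise vectors $\eta$ and unit vectors $w$, where $\|X\|_{\Psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$.

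**Assumption 1.** For a constant $C>0$, the norms $\|\mathcal A_1\|_2$, $\|\mathcal A_2\|_2$, $\|z_i^{(1)}\|_2$, $\|z_j^{(2)}\|_2$, and $\|x\|_2$ for $x\in\mathcal M$ are all at most $C$, and $E\le C/(p^{1/4}\sqrt{\log p})$.

**Assumption 2.** For constants $\kappa,\gamma>0$, we have $\min\{m,p\}\ge\kappa n^\gamma$.

All constants below may depend on $C,\kappa,\gamma$. Any other dependence is indicated.

Fix $\varepsilon>0$. The EOT plan $W$ minimizes $\sum_{i,j}W_{i,j}\big(\|x_i-y_j\|_2^2+\varepsilon\log W_{i,j}\big)$ over nonnegative matrices with row sums $\sqrt{n/m}$ and column sums $\sqrt{m/n}$. It has the standard form [10, Proposition 4.3]
$$W_{i,j}=\alpha_i\,e^{-\|x_i-y_j\|_2^2/\varepsilon}\,\beta_j,\qquad \alpha_i,\beta_j>0.\tag{2}$$

### 2.2 Concentration of the EOT plan

Let $\mathcal A=(\mathcal A_1\mathcal A_2)^{1/2}$, and let $\tilde\mu$ be the law of $\mathcal A\bar x_1$ on $\mathcal N=\mathcal A(\mathcal M)$. The population kernel of [8] is defined for $x,y\in\mathcal N$ by
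$$\mathcal W_\varepsilon(x,y)=\frac{\rho_\varepsilon(x)\,e^{-\|x-y\|_2^2/\varepsilon}\,\rho_\varepsilon(y)}{(\pi\varepsilon)^{d/2}},\qquad \int_{\mathcal N}\mathcal W_\varepsilon(x,y)\,d\tilde\mu(y)=1.\tag{3}$$
Here $\rho_\varepsilon$ is the positive continuous function for which the second identity holds at every $x\in\mathcal N$; see [2]. We compare the matrices
$$Q_{i,j}=\sqrt{mn}\,W_{i,j},\qquad G_{i,j}=\mathcal W_\varepsilon(\mathcal A\bar x_i,\mathcal A\bar y_j).$$
Every row and column of $Q$ has average $1$. The noise rate and the overall rate are
$$\Delta_0=\max\Big\{E\sqrt{\log p},\ E^2\sqrt{p\log p}\Big\},\qquad \Delta=\max\Big\{\Delta_0,\ \sqrt{\tfrac{\log m}{m}}\Big\}.$$
Since $\Delta_0\le\max\{Cp^{-1/4},C^2/\sqrt{\log p}\}$, both tend to zero as $n\to\infty$, uniformly over the model.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $n_0$ and $C'=C'(\varepsilon)$ with the following property. For all $n\ge n_0$ and $\tau\ge1$, with probability at least $1-n^{-\tau}$, we have for all $i,j$*
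$$\Big|\log\frac{Q_{i,j}}{G_{i,j}}\Big|\le\tau C'\Delta\qquad\text{and}\qquad|Q_{i,j}-G_{i,j}|\le\sqrt\tau\,e^{C'\tau\Delta_0^2}\,C'\Delta.\tag{4}$$
*In particular, on the same event,*
$$\Big|\sqrt{mn}\,W_{i,j}-\mathcal W_\varepsilon(\mathcal A\bar x_i,\mathcal A\bar y_j)\Big|\le\tau C'\max\Big\{E\sqrt{\log p},\ E^2\sqrt{p\log p},\ \sqrt{\tfrac{\log m}{m}}\Big\}\tag{5}$$
*whenever*
$$2C'\tau\Delta_0^2\le\log\tau.\tag{6}$$
*Condition (6) holds for every $\tau\ge2$ once $n\ge n_0(\varepsilon,\tau)$, and it always holds if $E=0$.*

The proof is in Appendix B. Inequality (5) is the bound of [8, Theorem 4], with a constant that does not depend on $\tau$. For $\tau\Delta_0^2\le1$, the second bound in (4) improves its factor $\tau$ to a constant multiple of $\sqrt\tau$.

Read literally, [8, Theorem 4] asserts (5) for all $\tau\ge\tau_0$ with a single threshold $n_0(\varepsilon)$. Theorem 1 gives this uniformity for the logarithmic error, and for the additive error when there is no noise. For the additive error with noise, the literal assertion is false.

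**Proposition 2.** *Fix $\varepsilon>0$. There are a constant $c_1(\varepsilon)>0$ and instances of (1) with $m=n=p$ and Gaussian noise, satisfying Assumptions 1 and 2, such that the following holds for $\tau=2\varepsilon n$ and all large $n$. We have $\tau\Delta_0^2\le15\,\varepsilon\log\tau$, and with probability greater than $n^{-\tau}$,*
$$|Q_{1,1}-G_{1,1}|\ge c_1(\varepsilon)\sqrt{n/\log n}\;\tau\Delta.$$

The proof is in Appendix C. Thus (5) holds when $\tau\Delta_0^2/\log\tau$ is below one constant, and it can fail for every choice of $C'$ when this ratio is below a larger constant. In [8], uniformity in $\tau$ is lost when the exponential of the noise term is linearized. A later, related theorem of Li, Kluger, and Landa [9, Theorem 3.2] is stated with a threshold $n_0(\varepsilon,\tau)$, as ours is.

## 3 Discussion

The proof uses the manifold only through the boundedness of $\mathcal M$, which makes the columns of $G$ comparable. Its smoothness, its dimension, and the regularity of the sampling density play no role. As in [8], the regularization is fixed, and our constants deteriorate rapidly as $\varepsilon\to0$. Useful bounds in that regime would call for a local substitute for the comparison between columns.

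## Appendix A. Supporting lemmas for Theorem 1

### A.1 Matrix scaling

Call a positive matrix *$\delta$-balanced* if all its row averages and column averages lie in $[e^{-\delta},e^{\delta}]$.

**Lemma 3.** *Let $G\in\mathbb R^{m\times n}$ be positive, with $G_{i,j}\le LG_{i,k}$ for all $i,j,k$. Let $P_{i,j}=u_iG_{i,j}v_j$ with $u_i,v_j>0$. If $G$ and $P$ are both $\delta$-balanced, then $|\log(u_iv_j)|\le(4L+2)\delta$ for all $i,j$.*

*Proof.* Put $a=e^\delta$. Replacing $(u,v)$ by $(tu,v/t)$, we may assume that $\max_jv_j=v_k=1$. Let $v_*=\min_jv_j$. The ratio of the $i$th row averages of $P$ and $G$ lies both in $[a^{-2},a^2]$ and in $[u_iv_*,u_i]$, so
$$a^{-2}\le u_i\le a^2/v_*.\tag{7}$$
In particular, the weights $u_i-a^{-2}$ are nonnegative. Hence, for every $j$,
$$\frac1{av_j}-\frac1a\ \le\ \frac1m\sum_i(u_i-a^{-2})G_{i,j}\ \le\ \frac Lm\sum_i(u_i-a^{-2})G_{i,k}\ \le\ L(a-a^{-3}),$$
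where the outer inequalities use the column averages of $P$ and $G$. Since $L\ge1$, Bernoulli's inequality gives
$$1/v_*\le1+L(a^2-a^{-2})\le1+L(a^4-1)\le a^{4L}.$$
By (7), we conclude that $a^{-4L-2}\le u_iv_j\le a^{4L+2}$. ∎

### A.2 Concentration inequalities

We use two textbook facts. The first is Hoeffding's inequality [6]: an average of $N$ independent variables in $[0,L]$ deviates from its mean by more than $t$ with probability at most $2e^{-2Nt^2/L^2}$. The second is the moment generating function bound for centered sub-Gaussian variables [13, Proposition 2.5.2]: with $\sigma=c_0E$ for a universal constant $c_0$, every noise vector $\eta$ satisfies
$$\mathbb Ee^{\langle\eta,w\rangle}\le e^{\sigma^2\|w\|_2^2/2}\qquad\text{for all }w\in\mathbb R^p.\tag{8}$$
The next lemma is standard. Its proof uses the Gaussian comparison of [13, Section 6.2].

**Lemma 4.** *Let $\eta,\eta'$ be independent and satisfy (8), and let $h$ be independent of $\eta$ with $\|h\|_2\le H$. For $s>0$, each of the inequalities*
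$$|\langle\eta,h\rangle|\le\sigma Hs,\qquad|\langle\eta,\eta'\rangle|\le\sigma^2s\sqrt{p+s^2}$$
*fails with probability at most $2e^{-s^2/2}$.*

*Proof.* We may assume that $\sigma,H>0$. If $\lambda>0$ and $\mathbb Ee^{\pm\lambda Z}\le e^{s^2/2}$, then Markov's inequality gives $\Pr\{|Z|>s^2/\lambda\}\le2e^{-s^2/2}$.

For $Z=\langle\eta,h\rangle$, conditioning on $h$ shows that $\lambda=s/(\sigma H)$ qualifies. For $Z=\langle\eta,\eta'\rangle$, take $\lambda=s/(\sigma^2\sqrt{p+s^2})$ and an independent $g\sim N(0,I_p)$. Applying (8) to $\eta$ and then to $\eta'$ gives
$$\mathbb Ee^{\pm\lambda Z}\le\mathbb Ee^{\lambda^2\sigma^2\|\eta'\|_2^2/2}=\mathbb Ee^{\lambda\sigma\langle g,\eta'\rangle}\le\mathbb Ee^{\lambda^2\sigma^4\|g\|_2^2/2}=(1-\lambda^2\sigma^4)^{-p/2}.$$
The last expression equals $(1+s^2/p)^{p/2}\le e^{s^2/2}$. ∎

## Appendix B. Proof of Theorem 1

**The population kernel.** Since $\|\mathcal A\|_2\le C$, squared distances in $\mathcal N$ are at most $4C^4$. Any two values of the Gaussian factor in (3) therefore have ratio at most $e^{4C^4/\varepsilon}$. The same holds for $\rho_\varepsilon$, because (3) expresses $1/\rho_\varepsilon(x)$ as the integral of that factor against a fixed positive measure. Thus any two values of $\mathcal W_\varepsilon$ have ratio at most $L=e^{12C^4/\varepsilon}$. As $\mathcal W_\varepsilon$ has mean $1$,
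$$G_{i,j}\le LG_{i,k}\qquad\text{and}\qquad1/L\le G_{i,j}\le L.\tag{9}$$

**Reduction to a scaling of $G$.** Let $h_i=\mathcal U\mathcal A_1\bar x_i+\mathcal V_1z_i^{(1)}$ and $h_j'=\mathcal U\mathcal A_2\bar y_j+\mathcal V_2z_j^{(2)}$. These vectors have norm at most $H=C^2+C$. By orthogonality and $\mathcal A_1^T\mathcal A_2=\mathcal A^2$,
$$\langle x_i-\nu_1,y_j-\nu_2\rangle=\langle\mathcal A\bar x_i,\mathcal A\bar y_j\rangle+\zeta_{i,j},\qquad\zeta_{i,j}=\langle\eta_i^{(1)},h_j'\rangle+\langle\eta_j^{(2)},h_i\rangle+\langle\eta_i^{(1)},\eta_j^{(2)}\rangle.$$
Expand the squares in (2) and (3). Up to terms depending only on $i$ or only on $j$, $\log Q_{i,j}$ equals $\frac2\varepsilon\langle x_i-\nu_1,y_j-\nu_2\rangle$ and $\log G_{i,j}$ equals $\frac2\varepsilon\langle\mathcal A\bar x_i,\mathcal A\bar y_j\rangle$. Hence there are $u_i,v_j>0$ with
$$P_{i,j}:=Q_{i,j}\,e^{-2\zeta_{i,j}/\varepsilon}=u_iG_{i,j}v_j.\tag{10}$$

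**Both matrices are nearly balanced.** Let $n\ge n_0=\max\{2,\kappa^{-2/\gamma}\}$, so that $\min\{m,p\}\ge n^{\gamma/2}>1$. Set
$$s^2=14\tau\log n\le(28/\gamma)\,\tau\log\min\{m,p\}.\tag{11}$$
Given $\bar x_i$, the entries in row $i$ of $G$ are independent with mean $1$, by (3). By symmetry of $\mathcal W_\varepsilon$, the same holds for column $j$ given $\bar y_j$. Apply Hoeffding's inequality to these $m+n$ averages, each of at least $m$ terms, and apply Lemma 4 to the $3mn$ inner products in $\zeta$. Outside an event of probability at most $10n^2e^{-s^2/2}\le n^{6-7\tau}\le n^{-\tau}$, every row or column average $\bar G$ of $G$ and every $\zeta_{i,j}$ satisfy
$$|\bar G-1|\le Ls/\sqrt m,\qquad|\zeta_{i,j}|\le2\sigma Hs+\sigma^2s\sqrt p+\sigma^2s^2.$$
By (9), $|\log\bar G|\le\min\{\log L,\ L|\bar G-1|\}$. Writing $\theta=\sqrt\tau\,\Delta_0$ and using (11), we obtain, for a constant $c=c(\varepsilon)$,
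$$|\log\bar G|\le\min\{\log L,\ c\sqrt\tau\,\Delta\},\qquad2|\zeta_{i,j}|/\varepsilon\le c(\theta+\theta^2).$$
Let $\delta$ be the larger of the two right sides. Then $G$ is $\delta$-balanced. So is $P$, because every row and column of $Q$ has average $1$. Moreover,
$$\delta\le c\sqrt\tau\,\Delta\,(1+\theta)\qquad\text{and}\qquad\delta\le\log L+c(\theta+\theta^2).\tag{12}$$

**Conclusion.** Lemma 3 and (10) give
$$|\log(Q_{i,j}/G_{i,j})|\le R\delta,\qquad R=4L+3.$$
Since $1+\theta\le(1+\Delta_0)\sqrt\tau$ and $\Delta_0$ is bounded, the first bound in (4) follows from (12). For the second, (9) and (12) give
$$|Q_{i,j}-G_{i,j}|\le LR\delta\,e^{R\delta}\le cRL^{R+1}\sqrt\tau\,\Delta\;e^{(cR+1)(1+2\theta^2)},$$
where we used $|e^t-1|\le|t|e^{|t|}$, $1+\theta\le e^\theta$, and $\theta\le1+\theta^2$. As $\theta^2=\tau\Delta_0^2$, this proves (4) for a suitable $C'(\varepsilon)$.

Condition (6) says that $e^{C'\tau\Delta_0^2}\le\sqrt\tau$, which yields (5). The last sentence of the theorem holds because $\Delta_0\to0$ uniformly as $n\to\infty$, and $\Delta_0=0$ when $E=0$. ∎

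## Appendix C. Proof of Proposition 2

Let $m=n=p\ge3$, and sample the latent variables uniformly from the unit circle in $\mathbb R^2$. Take $\mathcal A_1=\mathcal A_2=I$ and $\mathcal U=[\mathbf e_1\ \mathbf e_2]$, with zero translations and nuisance variables. For independent standard normal variables $g,g'$, independent of the latent samples, set
$$\eta_1^{(1)}=g\,\mathbf e_3/\sqrt n,\qquad\eta_1^{(2)}=g'\mathbf e_3/\sqrt n,$$
and let all other noise vectors vanish.

Then $E=\sqrt{8/(3n)}$, the assumptions hold with $C=2$ and $\kappa=\gamma=1$, and $\Delta=\Delta_0=\frac83\sqrt{(\log n)/n}$. For $\tau=2\varepsilon n$ and large $n$,
$$\tau\Delta=\tfrac{16}3\varepsilon\sqrt{n\log n},\qquad\tau\Delta_0^2=\tfrac{128}9\varepsilon\log n\le15\,\varepsilon\log\tau.$$

Let $T=\sqrt{(\varepsilon n\log n)/2}$. Once $T\ge4$, we have $\Pr\{g\ge T\}\ge(2\pi)^{-1/2}e^{-(T+1)^2/2}\ge e^{-T^2}$. The event $\{g\ge T,\ g'\ge T\}$ therefore has probability at least $n^{-\varepsilon n}>n^{-\tau}$.

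The only nonzero entry of $\zeta$ is $\zeta_{1,1}=gg'/n$, and on this event $e^{2\zeta_{1,1}/\varepsilon}\ge n$. By (9) and (10), for $i,j\ge2$,
$$\frac{Q_{1,1}Q_{i,j}}{Q_{1,j}Q_{i,1}}=e^{2\zeta_{1,1}/\varepsilon}\,\frac{G_{1,1}G_{i,j}}{G_{1,j}G_{i,1}}\ge\frac n{L^2}.$$
Multiply by $Q_{1,j}Q_{i,1}$ and sum over $i,j\ge2$. Since every row and column of $Q$ sums to $n$, we get $n^2Q_{1,1}\ge(n/L^2)(n-Q_{1,1})^2$. Either $Q_{1,1}\ge n/2$ or $n-Q_{1,1}\ge n/2$, and in both cases $Q_{1,1}\ge n/(4L^2)$. As $G_{1,1}\le L$, for large $n$ we conclude that
$$|Q_{1,1}-G_{1,1}|\ge\frac n{8L^2}=\frac{3}{128\,\varepsilon L^2}\sqrt{\frac n{\log n}}\;\tau\Delta.$$
This proves the proposition with $c_1(\varepsilon)=3/(128\,\varepsilon L^2)$. ∎
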